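# Set-up sharing facets for preventive maintenance scheduling with interval costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance scheduling; Integer optimization; Polyhedral analysis; Facets; Extended formulations

## Abstract

We study the convex hull of the 0-1 model for the preventive maintenance scheduling problem with interval costs (PMSPIC), with $n$ components and $T$ time steps. Gustavsson et al. (2014) proved that its $nT$ linking constraints define facets. These facets meet in the face spanned by the block schedules, in which every component is maintained at every maintenance occasion. We characterize all facets containing this face, for every $n$ and $T$, and list explicitly those with 0-1 coefficients. For $T\ge 6$ and $2\le n\le T^2$ the class comprises $2^{\Theta(nT^2)}$ facets. Nevertheless, a linear system with $O(nT^3)$ variables implies all of them. For nonnegative costs and unrestricted $T$, the worst-case integrality gap of the original model is $n$, and one new facet closes the gap on instances approaching this value.

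For two components we describe the entire convex hull, both in the original variables and by an extended formulation of size $O(T^3)$. For fixed $\varepsilon\in(0,1)$ and large $T$, the smallest extended formulation has size $T^{\Theta(n)}$ when $2\le n\le T^{1-\varepsilon}$, and size $2^{\Theta(T)}$ when $\varepsilon T\le n\le 2^T$.

## 1. Introduction

Stopping a system for maintenance is costly, and it often pays to maintain several components during the same stop. In the PMSPIC, introduced by Gustavsson, Patriksson, Strömberg, Wojciechowski, and Önnheim (2014), each stop generates a set-up cost, and each component pays for the intervals between its own maintenance times. The problem contains the dynamic joint replenishment problem, which is NP-hard (Arkin, Joneja, & Roundy, 1989). Its 0-1 integer linear programming (0-1 ILP) model goes back to Joneja (1990).

The main theoretical result of Gustavsson et al. (2014, Proposition 2) is that each constraint linking one component to one set-up variable defines a facet of the convex hull of the feasible set. We are not aware of further nontrivial facets of this polytope in the literature. Almgren et al. (2012) derive facets by Chvátal–Gomory rounding for the opportunistic replacement problem, but their polytope has no interval variables.

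This article places the linking constraints in a much larger class of facets. The idea is to divide the set-up cost of an occasion among the components, with shares that depend on the time of the preceding occasion. A linking constraint assigns one occasion entirely to one component. We show that the extreme sharing rules give exactly the facets that contain all block schedules. We then classify those with 0-1 coefficients, count the whole class, and measure its strength. Finally, we determine the convex hull for two components, and bound the size of exact linear descriptions for any number of components.

Several of our tools have earlier origins. Coefficients satisfying triangle inequalities appear in the metric inequalities for multi-commodity flows (Iri, 1971; Onaga & Kakusho, 1971). Exponential lower and upper bounds on the number of extreme rays of the undirected metric cone are due to Avis (1980) and to Graham, Yao, and Yao (1980), whose counting argument we use. The transitive colorings that index our 0-1 facets are studied, in a purely combinatorial setting, by Adin et al. (2023). Extended formulations with two levels of ordering periods are known in lot-sizing (Cunha & Melo, 2016; Melo & Wolsey, 2010; Solyalı & Süral, 2012). Our lower bound on the size of extended formulations follows the approach of Fiorini et al. (2015), and uses a theorem of Kaibel and Weltge (2015).

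Section 2 presents the model and the notation. Section 3 contains the results on facets, and Section 4 applies them to compact models. Section 5 concludes and lists open questions.

## 2. The scheduling problem and its convex hull

### 2.1. The PMSPIC

Let $\mathcal N:=\{1,\dots,n\}$, $\mathcal T:=\{1,\dots,T\}$, and $\mathcal I:=\{(s,t)\in\mathbb Z^2\mid 0\le s<t\le T+1\}$. For $S\subseteq\mathcal T$, let $\chi(S)\in\{0,1\}^{\mathcal I}$ be the incidence vector of the path from $0$ to $T+1$ that visits the times in $S$ in increasing order.

**Definition 1** (*Schedules*). A *schedule* consists of a set $Z\subseteq\mathcal T$ of maintenance occasions and a set $S_i\subseteq Z$ of maintenance times for each $i\in\mathcal N$. It is a *block schedule* if $S_i=Z$ for all $i$. Given $d\in\mathbb R^{\mathcal T}$ and $c^i\in\mathbb R^{\mathcal I}$, the PMSPIC asks for a schedule minimizing $\sum_{t\in Z}d_t+\sum_i c^i\cdot\chi(S_i)$. □

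### 2.2. The 0-1 ILP model

With $x^i=\chi(S_i)$, and with $z$ the incidence vector of $Z$, the problem is to

$$\text{minimize}\quad d\cdot z+\sum_{i\in\mathcal N}c^i\cdot x^i,\tag{1a}$$

$$\text{subject to}\quad \sum_{s<t}x^i_{st}\le z_t,\qquad i\in\mathcal N,\ t\in\mathcal T,\tag{1b}$$

$$\sum_{s<t}x^i_{st}=\sum_{u>t}x^i_{tu},\qquad i\in\mathcal N,\ t\in\mathcal T,\tag{1c}$$

$$\sum_{t>0}x^i_{0t}=1,\qquad i\in\mathcal N,\tag{1d}$$

with all variables binary. Let $P$ denote the convex hull of the feasible set. The block schedules are the feasible points at which all constraints (1b) are tight. Their convex hull $F$ is therefore the intersection of the facets found by Gustavsson et al.

Let $X:=\operatorname{conv}\{\chi(S)\mid S\subseteq\mathcal T\}$. By flow decomposition, $x^i\in X$ if and only if $x^i\ge0$ and (1c) and (1d) hold for $i$.

Let $\mathcal J:=\{(s,t)\in\mathcal I\mid t\le T\}$. The equations (1c) and (1d) determine the variables $x^i_{s,T+1}$ from those indexed by $\mathcal J$. After this elimination $P$ is full-dimensional. Indeed, the restrictions of $\chi(\{t\})$ and $\chi(\{s,t\})$ span $\mathbb R^{\mathcal J}$, and that of $\chi(\emptyset)$ is zero. Moreover, the sets $S_i$ are arbitrary when $Z=\mathcal T$, and $Z$ is arbitrary when all $S_i$ are empty.

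Hence every facet of $P$ is defined by an inequality

$$\sum_{i\in\mathcal N}\sum_{(s,t)\in\mathcal J}a^i_{st}x^i_{st}\le g\cdot z+\beta,\tag{2}$$

which is unique up to a positive factor. Coefficients of facets always refer to this form, and we put $a^i_{s,T+1}:=0$.

For $0\le s<t<u\le T+1$, let $\delta_{stu}:=e_{st}+e_{tu}-e_{su}$, where the $e_{st}$ are the unit vectors of $\mathbb R^{\mathcal I}$. Let $\mathcal D$ be the convex cone generated by the vectors $\delta_{stu}$. A vector $\ell\in\mathbb R^{\mathcal I}$ is *subadditive* if $\ell\cdot\delta_{stu}\ge0$ for all such triples. Inserting one time into $S$ adds one vector $\delta_{stu}$ to $\chi(S)$. Thus

$$S\subseteq S'\quad\Longrightarrow\quad\chi(S')-\chi(S)\in\mathcal D.\tag{3}$$

## 3. Facets containing the block schedules

We first characterize the facets containing $F$. We then identify those with 0-1 coefficients, count the class, and examine its effect on the continuous relaxation of the model (1).

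### 3.1. The sharing inequalities

**Definition 2** (*Sharing inequalities*). Let $K$ be the cone of all $(a,g)=(a^1,\dots,a^n,g)$ such that

$$a^i_{st}\ge0,\qquad i\in\mathcal N,\ (s,t)\in\mathcal J,\tag{4a}$$

$$a^i_{su}\le a^i_{st}+a^i_{tu},\qquad i\in\mathcal N,\ 0\le s<t<u\le T,\tag{4b}$$

$$\sum_{i\in\mathcal N}a^i_{st}=g_t,\qquad (s,t)\in\mathcal J.\tag{4c}$$

The *sharing inequality* of $(a,g)\in K$ is

$$\sum_{i\in\mathcal N}a^i\cdot x^i\le g\cdot z.\tag{5}$$

□

One may read $a^i_{st}$ as the share of $g_t$ paid by component $i$ when the preceding occasion is $s$. Since $a^i_{s,T+1}=0$, the conditions (4a) and (4b) together say that $a^i$ is subadditive.

**Proposition 1.** *An inequality (2) is valid for $P$ and tight on $F$ if and only if $\beta=0$ and $(a,g)\in K$. The facets of $P$ containing $F$ correspond one-to-one, through (5), to the extreme rays of $K$.*

**Proof.** Suppose that (2) is valid and tight on $F$. The block schedule with $Z=\emptyset$ gives $\beta=0$. The choice $Z=\{t\}$ gives $\sum_i a^i_{0t}=g_t$, and the choice $Z=\{s,t\}$ then gives (4c) for $s\ge1$.

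For $0\le s<t<u\le T+1$, take the block schedule with $Z=\{s,t,u\}\cap\mathcal T$, and remove $t$ from $S_i$. The right-hand side of (2) is unchanged, while the left-hand side decreases by $a^i\cdot\delta_{stu}$. Validity forces this number to be nonnegative. Hence $(a,g)\in K$.

Conversely, let $(a,g)\in K$. By (3), subadditivity, and (4c), every schedule satisfies

$$\sum_i a^i\cdot\chi(S_i)\le\sum_i a^i\cdot\chi(Z)=\sum_{t\in Z}g_t,$$

with equality for block schedules.

Up to the sign of $g$, the cone $K$ is thus the normal cone of $P$ at $F$. For a full-dimensional polytope, the extreme rays of the normal cone at a face are generated by the normals of the facets containing that face. □

For $(a,g)\in K$, let $K(a,g)$ denote the smallest face of $K$ containing it. This face consists of all $(b,f)\in K$ for which every inequality in (4a) and (4b) that is tight at $(a,g)$ remains tight. By Proposition 1, the inequality (5) defines a facet if and only if $K(a,g)$ is one-dimensional.

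### 3.2. Facets with 0-1 coefficients

**Definition 3** (*Colorings*). Let $0\le p<q\le T$, and let $\kappa$ assign a component $\kappa(s,t)\in\mathcal N$ to each pair $p\le s<t\le q$. The coloring $\kappa$ is *transitive* if

$$\kappa(s,u)\in\{\kappa(s,t),\kappa(t,u)\},\qquad p\le s<t<u\le q.$$

It is *irreducible* if, for each $m$ with $p<m<q$, there are $s$ and $u$ with $p\le s<m<u\le q$ and $\kappa(s,u)\ne\kappa(m,u)$. □

With a transitive coloring we associate the inequality

$$\sum_{t=p+1}^{q}\ \sum_{s=0}^{t-1}x^{\kappa(\max\{s,p\},\,t)}_{st}\ \le\ \sum_{t=p+1}^{q}z_t.\tag{6}$$

**Proposition 2.** *For every transitive coloring $\kappa$, (6) is a sharing inequality. It defines a facet of $P$ if and only if $\kappa$ is irreducible. Every facet that contains $F$ and has 0-1 coefficients is of this form.*

**Proof.** Let $(a,g)$ be the coefficients of (6). The conditions (4a) and (4c) are clear, and (4b) needs checking only for $p<u\le q$. If $t\le p$, then $a^i_{su}=a^i_{tu}$. If $t>p$, then (4b) follows from transitivity for the triple $(\max\{s,p\},t,u)$. Hence $(a,g)\in K$.

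Assume that $\kappa$ is irreducible, and let $(b,f)\in K(a,g)$. The vector $b$ vanishes wherever $a$ does. By (4c), $f$ therefore vanishes outside $\{p+1,\dots,q\}$, and $b^i_{st}=f_ta^i_{st}$. We claim that, for $p\le s<t<u\le q$,

$$\kappa(s,u)\ne\kappa(t,u)\quad\Longrightarrow\quad f_t=f_u.\tag{7}$$

Indeed, in this case $i:=\kappa(s,u)$ equals $\kappa(s,t)$. The inequality (4b) for $a^i$ reads $1\le1+0$. It is thus tight also for $b^i$, which gives $f_u=f_t$.

Now let $p<m<q$, and choose $s$ and $u$ as in Definition 3. By (7), $f_m=f_u$. If $u>m+1$, then one of $\kappa(s,u)$ and $\kappa(m,u)$ differs from $\kappa(m+1,u)$, so (7) gives $f_{m+1}=f_u$. In either case $f_m=f_{m+1}$. It follows that $(b,f)$ is a multiple of $(a,g)$, and (6) defines a facet.

For the remaining statements, consider any $(a,g)\in K$. We say that $m\in\{1,\dots,T-1\}$ *splits* $(a,g)$ if $a^i_{su}=a^i_{mu}$ for all $i$ and all $s<m<u$. In that case, write $(a,g)$ as the sum of two vectors, keeping the entries $a^i_{st}$ and $g_t$ with $t\le m$ in the first and those with $t>m$ in the second. Both vectors lie in $K$. The only condition that is not immediate is (4b) for the second vector when $t\le m<u$, and there $a^i_{su}=a^i_{tu}$.

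Consequently, a generator of an extreme ray cannot be split by an $m$ for which $g$ is nonzero on both $\{1,\dots,m\}$ and $\{m+1,\dots,T\}$. If $\kappa$ is not irreducible, then the coefficients of (6) are split by such an $m$, so (6) does not define a facet.

Finally, let $(a,g)$ be a 0-1 vector generating an extreme ray of $K$. If $g_m=0$ and $m<T$, then $a^i_{sm}=0$, so (4b) gives $a^i_{su}\le a^i_{mu}$ for $s<m<u\le T$. Both sides sum over $i$ to $g_u$. Hence equality holds, and $m$ splits $(a,g)$.

It follows that the support of $g$ is an interval $\{p+1,\dots,q\}$, and that $a^i_{su}=a^i_{pu}$ for $s<p<u$. For $p\le s<t\le q$, let $\kappa(s,t)$ be the unique $i$ with $a^i_{st}=1$. By (4b), $\kappa$ is transitive, and (5) coincides with (6). □

For $q=p+1$, both conditions in Definition 3 are void and (6) is the constraint (1b). This case is the facet theorem of Gustavsson et al.

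The smallest new facet, for $n=T=2$, is defined by

$$x^1_{12}+x^2_{01}+x^2_{02}\le z_1+z_2 .$$

It cuts off the point of the continuous relaxation given by $z=(\tfrac12,\tfrac12)$, $x^1=\tfrac12\chi(\emptyset)+\tfrac12\chi(\{1,2\})$, and $x^2=\tfrac12\chi(\{1\})+\tfrac12\chi(\{2\})$.

More generally, fix components $i<j$ and a permutation $\pi$ of $\{0,\dots,T\}$. Color $(s,t)$ by $i$ if $\pi(s)<\pi(t)$, and by $j$ otherwise. This coloring is transitive. It is irreducible unless, for some $k\in\{2,\dots,T\}$, the first $k$ values of $\pi$ form a set of consecutive integers.

For a given $k$, this happens for a fraction $(T+2-k)/\binom{T+1}{k}$ of the permutations. That fraction is $2/(T+1)$ for $k\in\{2,T\}$ and $O(T^{-2})$ otherwise. Permutations therefore provide $(1-O(1/T))\binom n2(T+1)!$ distinct facets.

### 3.3. The number of facets

The full class is larger still. For the upper bound we use the following form of the counting argument of Graham et al. (1980).

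**Proposition 3.** *Let $C=\{\xi\in\mathbb R^N\mid v\cdot\xi\ge0,\ v\in V\}$, where $V$ consists of integer vectors of 1-norm at most three. Then $C$ has at most $2^{5N}$ nonempty faces.*

**Proof.** A nonempty face is obtained by requiring $v\cdot\xi=0$ for all $v$ in a linearly independent subset of $V$. If $w$ is the sum of this subset, then the face equals $\{\xi\in C\mid w\cdot\xi=0\}$. The vector $w$ is integral and has 1-norm at most $3N$. There are at most $2^N\binom{4N}{N}\le2^{5N}$ such vectors. □

**Proposition 4.** *Let $n\ge2$, $T\ge6$, and $r:=\lfloor(T-2)/4\rfloor$. The number $\Phi$ of facets of $P$ containing $F$ satisfies*

$$r^2\min\{n,\,r^2/2\}\ \le\ \log_2\Phi\ \le\ \tfrac52\,nT(T+1).$$

*In particular, $\Phi=2^{\Theta(nT^2)}$ for $2\le n\le T^2$.*

**Proof.** Since $a$ determines $g$, the cone $K$ can be viewed as the intersection of a subspace with the cone in $\mathbb R^{nT(T+1)/2}$ defined by (4a) and (4b). Each face of $K$ is the intersection of that subspace with a face of the latter cone. Propositions 1 and 3 give the upper bound.

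For the lower bound, assume first that $n\le r^2/2+2$. We construct $2^{nr^2}$ points of $K$, each of which can be recovered from an extreme ray.

*The construction.* Let $h:=\lfloor n/2\rfloor$, $p:=2r$, $L:=\{0,\dots,p\}$, and $R:=\{p+1,\dots,T\}$. We call $(s,u)\in L\times R$ a *cell*, with row $s$ and column $u$. To each cell we assign a set $A_{su}\subseteq\{1,\dots,n-1\}$ as follows:

- $A_{su}=\emptyset$ if $s=p$ or $u=p+1$;
- $A_{sT}=\{1,\dots,n-1\}$ if $s<p$;
- $|A_{su}|\in\{h-1,h\}$ for all other cells, which we call *inner* cells.

The inner cells form an array with $2r$ rows and at least $2r$ columns. We reserve $n-2$ disjoint $2\times2$ subarrays of it. In the $j$th of these, with rows $s<t$ and columns $u$ and $u'$, we fix sets such that

$$|A_{su}|=|A_{su'}|=h-1,\quad |A_{tu}|=|A_{tu'}|=h,\quad A_{tu}=A_{su}\cup\{j\},\quad A_{tu'}=A_{su'}\cup\{j+1\}.\tag{8}$$

At least $4r^2-4(n-2)\ge2r^2$ inner cells remain. Each admits $\binom{n-1}{h-1}+\binom{n-1}{h}=\binom nh\ge2^{n/2}$ choices. There are thus at least $2^{nr^2}$ assignments.

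Given an assignment, let $g_t:=n$ for all $t\in\mathcal T$. If $s<t$ both lie in $L$ or both lie in $R$, let $a^i_{st}:=1$ for all $i$. For a cell $(s,u)$ and $i<n$, let $a^i_{su}:=1$ if $i\in A_{su}$, and $a^i_{su}:=0$ otherwise. Finally, let $a^n_{su}:=n-|A_{su}|$. Then (4a) and (4c) hold.

For a triple within $L$ or within $R$, the inequality (4b) reads $1\le2$. For any other triple, it requires that $a^i$ decrease by at most one when we move from a cell to a later row of its column, or to an earlier column of its row. This is clear for $i<n$. It holds for $i=n$ because such a move increases $|A_{su}|$ by at most one. Hence $(a,g)\in K$.

*Recovering the assignment.* Let $(b,f)\in K(a,g)$ and $i<n$. Suppose that $i\in A_{su}$, so that $s<p$ and $u>p+1$. We have $a^i_{pu}=a^i_{s,p+1}=0$, and (4b) is tight at $a^i$ for the triples $(s,p,u)$ and $(s,p+1,u)$. Therefore

$$b^i_{su}=b^i_{sp}=b^i_{p+1,u}.$$

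The choice $u=T$ is available for every $s<p$. It shows that $b^i_{sp}=\varphi_i$, where $\varphi_i:=b^i_{p+1,T}$. Since $b$ vanishes wherever $a$ does, we obtain $b^i_{su}=\varphi_ia^i_{su}$ for every cell.

Consider next the $j$th reserved subarray. By (8), the inequality (4b) is tight at $a^n$ for the triple $(s,t,u)$. Together with (4c), this gives

$$b^n_{st}=b^n_{su}-b^n_{tu}=\sum_{i<n}\big(b^i_{tu}-b^i_{su}\big)=\varphi_j.$$

The triple $(s,t,u')$ likewise gives $b^n_{st}=\varphi_{j+1}$. Hence $\varphi_1,\dots,\varphi_{n-1}$ have a common value $\varphi$.

The value $\varphi$ is a linear function of $(b,f)$ and equals one at $(a,g)$. Some extreme ray of $K(a,g)$, which is also an extreme ray of $K$, must therefore have a generator $(b,f)$ with $\varphi>0$. For this generator, $A_{su}=\{i<n\mid b^i_{su}>0\}$ in every cell. Different assignments thus yield different extreme rays, and $\Phi\ge2^{nr^2}$.

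If $n>r^2/2+2$, we apply the construction to $\lfloor r^2/2\rfloor+2$ components and put $a^i=0$ for the others. These equations define a face of $K$, so the rays obtained remain extreme. □

### 3.4. The strength of the facets

The next result shows that one inequality (6) can improve the bound from the continuous relaxation by a factor arbitrarily close to the largest possible.

**Proposition 5.** *For nonnegative costs, the optimal value of (1) is at most $n$ times that of its continuous relaxation. For all $n,k\ge2$, there is an instance with nonnegative costs and $T=k^n$ whose optimal value is $n(k-1)+1$ and whose relaxation has value at most $k$. Adding one facet-defining inequality (6) raises the value of this relaxation to $n(k-1)+1$.*

**Proof.** Let $(x,z)$ be optimal in the relaxation. Since $x^i\in X$, averaging and (1b) show that some $S_i\subseteq\mathcal T$ satisfies

$$c^i\cdot\chi(S_i)+\sum_{t\in S_i}d_t\le c^i\cdot x^i+d\cdot z.$$

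Taking $Z=\bigcup_iS_i$ proves the first statement.

For the instance, identify $\mathcal T$ with $\{1,\dots,k\}^n$ in lexicographic order. An *$i$-line* is a set of $k$ points that agree in all coordinates except the $i$th. Let $d_t:=1$. Let $c^i_{st}:=0$ if $(s,t)$ is an arc of $\chi(S)$ for some $i$-line $S$, and let $c^i_{st}:=k$ otherwise. The $i$-lines partition $\mathcal T$, so they give the only paths of zero cost for component $i$.

Averaging over all $i$-lines, with $z_t=k^{1-n}$, gives a fractional solution of cost $k$. Choosing $n$ lines through a common point gives a schedule of cost $n(k-1)+1$.

Let $\kappa(0,t):=n$. For $1\le s<t\le T$, let $\kappa(s,t)$ be the first coordinate in which $s$ and $t$ differ. This coloring is transitive, since $\kappa(0,u)=\kappa(0,t)$, and $\kappa(s,u)=\min\{\kappa(s,t),\kappa(t,u)\}$ for $s\ge1$. It is irreducible, since $\kappa(0,T)=n$ and $\kappa(1,T)=1$ cannot both equal $\kappa(m,T)$.

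Let $a$ be the coefficients of the corresponding facet (6). For every $S\subseteq\mathcal T$, the value $(a^i+c^i)\cdot\chi(S)$ is at least $k-1$ for $i<n$, and at least $k$ for $i=n$. For an $i$-line this bound comes from $a^i$, and otherwise from $c^i$. Every fractional solution satisfying (6) therefore costs at least $\sum_i(a^i+c^i)\cdot x^i\ge n(k-1)+1$. □

## 4. Application to compact models

An *extended formulation* of $P$ is a linear system whose solution set has $P$ as an affine image. Its *size* is its number of inequalities, and $\operatorname{xc}(P)$ denotes the smallest possible size. Note that membership in $\mathcal D$ can be expressed by $O(T^3)$ nonnegative variables and $O(T^2)$ equations.

### 4.1. A model implying all sharing inequalities

We introduce a path $y$ through the maintenance occasions, and add to the model (1) the constraints

$$y\in X,\qquad z_t=\sum_{s<t}y_{st}\quad(t\in\mathcal T),\qquad y-x^i\in\mathcal D\quad(i\in\mathcal N).\tag{9}$$

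They require $O(nT^3)$ nonnegative continuous variables and $O(nT^2)$ equations.

**Proposition 6.** *Every point of $P$ extends to a solution of (9). Every solution of (9) satisfies all sharing inequalities.*

**Proof.** For a schedule, take $y=\chi(Z)$ and use (3). Convexity extends this to $P$. If $(a,g)\in K$ and (9) holds, then subadditivity and (4c) give $\sum_ia^i\cdot x^i\le\sum_ia^i\cdot y=g\cdot z$. □

### 4.2. The convex hull for two components

For $n=2$ we obtain an exact model by letting $y$ visit the times at which both components are maintained. Put $g_{T+1}:=0$. Let $C$ be the cone of all $(\ell^1,\ell^2,g)\in\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal T}$ such that $\ell^1$ and $\ell^2$ are subadditive, $g\ge0$, and $\ell^1_{st}+\ell^2_{st}\ge g_t$ for all $(s,t)\in\mathcal I$.

**Proposition 7.** *Let $n=2$, let $x^1,x^2\in X$, and let $z_t\le1$ for all $t\in\mathcal T$. The following statements are equivalent.*

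*(i) $(x,z)\in P$.*

*(ii) There is a $y\in X$ such that $x^1-y\in\mathcal D$, $x^2-y\in\mathcal D$, and*

$$\sum_{s<t}\big(x^1_{st}+x^2_{st}-y_{st}\big)\le z_t,\qquad t\in\mathcal T.\tag{10}$$

*(iii) For every $(\ell^1,\ell^2,g)\in C$,*

$$\sum_{i=1}^2\sum_{(s,t)\in\mathcal I}\big(g_t-\ell^i_{st}\big)x^i_{st}\le g\cdot z.\tag{11}$$

*Consequently, for $n=2$ we have $\operatorname{xc}(P)=O(T^3)$, and the total number of facets of $P$ is $2^{\Theta(T^2)}$.*

**Proof.** For a schedule, $y=\chi(S_1\cap S_2)$ satisfies (ii) by (3) and inclusion–exclusion. By convexity, (i) implies (ii).

If (ii) holds and $(\ell^1,\ell^2,g)\in C$, then

$$\sum_{(s,t)\in\mathcal I}g_ty_{st}\le(\ell^1+\ell^2)\cdot y\le\ell^1\cdot x^1+\ell^2\cdot x^2.$$

Adding the inequalities (10) with multipliers $g_t$ now gives (11). Thus (ii) implies (iii).

Assume (iii). Consider any objective (1a), with coefficients of arbitrary sign. It suffices to find a schedule that costs no more than $(x,z)$, since then no hyperplane separates $(x,z)$ from $P$.

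Let $g_t:=\max\{d_t,0\}$ and $\gamma:=\sum_{t\in\mathcal T}(d_t-g_t)$. Let $\ell^i_{st}$ be the length of a shortest path from $s$ to $t$ when each arc $(u,v)\in\mathcal I$ has length $c^i_{uv}+g_v$. Then $\ell^i$ is subadditive, and $\ell^i_{st}\le c^i_{st}+g_t$. Let $\pi_t$ be the length of a shortest path from $0$ to $t$ when each arc $(u,v)$ has length $\ell^1_{uv}+\ell^2_{uv}-g_v$, with $\pi_0=0$.

Choose a path $\chi(Y)$ attaining $\pi_{T+1}$. Replacing each of its arcs by a shortest path for component $i$ gives a set $S_i\supseteq Y$. Let $Z:=S_1\cup S_2\cup\{t\mid d_t<0\}$. Since $Y\subseteq S_1\cap S_2$ and $g\ge0$, this schedule costs

$$(\ell^1+\ell^2)\cdot\chi(Y)-\sum_{t\in S_1\cap S_2}g_t+\gamma\ \le\ \pi_{T+1}+\gamma.$$

Next, put $\tilde\ell^1_{st}:=\ell^1_{st}+\pi_s-\pi_t$. This vector is subadditive, and the definition of $\pi$ gives $(\tilde\ell^1,\ell^2,g)\in C$. Since $x^1\in X$, we have $\tilde\ell^1\cdot x^1=\ell^1\cdot x^1-\pi_{T+1}$. Using $z\le1$ and $x\ge0$, and then (11) for $(\tilde\ell^1,\ell^2,g)$, we obtain

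$$d\cdot z+\sum_ic^i\cdot x^i\ \ge\ \gamma+g\cdot z+\sum_i\sum_{(s,t)\in\mathcal I}\big(\ell^i_{st}-g_t\big)x^i_{st}\ \ge\ \gamma+\pi_{T+1}.$$

This proves (i).

The bound on $\operatorname{xc}(P)$ follows from (ii). By Proposition 3, the cone $C$ has $2^{O(T^2)}$ faces. It is therefore generated by its lineality space and $2^{O(T^2)}$ further vectors. The lineality space contributes only equations to (11), so $P$ has $2^{O(T^2)}$ facets. Proposition 4 gives the matching lower bound. □

For $n=2$, the sharing inequalities are the case $\ell^1=a^2$, $\ell^2=a^1$ of (11).

### 4.3. The size of exact models

No exact linear model has size polynomial in both $n$ and $T$. To show this, we use the correlation polytope $\operatorname{COR}(M):=\operatorname{conv}\{\xi\xi^{\top}\mid\xi\in\{0,1\}^M\}$. Kaibel and Weltge (2015, Theorem 1) prove that $\operatorname{xc}(\operatorname{COR}(M))\ge1.5^M$.

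**Proposition 8.** *Let $n\ge2$, $T\ge4$, $m:=\min\{\lfloor n/2\rfloor,\lfloor T/4\rfloor\}$, and $k:=\lfloor\log_4(T/m)\rfloor$. Then*

$$1.5^{mk}\le\operatorname{xc}(P)=O\big(\min\{T(2T+2)^n,\ 2^TnT^2\}\big).$$

*In particular, for fixed $\varepsilon\in(0,1)$ and large $T$, we have $\operatorname{xc}(P)=T^{\Theta(n)}$ if $2\le n\le T^{1-\varepsilon}$, and $\operatorname{xc}(P)=2^{\Theta(T)}$ if $\varepsilon T\le n\le2^T$.*

**Proof.** The upper bounds follow from standard constructions. A schedule is a path in an acyclic network whose nodes record the current time and the latest maintenance time of each component. This network has at most $T(T+1)^n(2^n+1)$ arcs, and $P$ is an affine image of its unit flow polytope.

Alternatively, $P$ is the convex hull of $2^T$ polytopes, one for each $Z$. Each is a product of flow polytopes and is described by $O(nT^2)$ inequalities. The disjunctive formulation of Balas (1998) then has size $O(2^TnT^2)$.

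For the lower bound, we show that $\operatorname{COR}(mk)$ is a linear image of a face of $P$. This suffices, since neither passing to a face nor taking a linear image increases $\operatorname{xc}$.

Let $W:=\{0,1\}^k$. Identify the first $m4^k\le T$ times with the triples $(j,v,w)\in\{1,\dots,m\}\times W\times W$, in lexicographic order. For each component, we fix at zero all arc variables except those used by the following sets of maintenance times:

- for component $j\le m$, the sets $\{(j,v,w)\mid v\in W\}$, one for each $w\in W$;
- for component $m+i$, where $1\le i\le m$, the sets $\{(j,v,w_j)\mid 1\le j\le m\}$, where $v,w_1,\dots,w_m\in W$ and $w_i=v$;
- for any other component, the empty set.

This defines a face of $P$, on which the listed sets are the only possible ones. For component $j\le m$, this holds because the sets are disjoint. For component $m+i$, a permitted path visits exactly one time for each $j$, keeps $v$ fixed, and visits $(i,v,v)$ when $j=i$.

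On this face, the first $m$ components force $\sum_tz_t\ge m2^k$. Requiring equality defines a smaller face. In each of its schedules, component $j\le m$ selects some $\xi_j\in W$, and

$$Z=\{(j,v,\xi_j)\mid 1\le j\le m,\ v\in W\}.$$

Component $m+i$ must then use $w_j=\xi_j$ for all $j$, and hence $v=\xi_i$. Conversely, every $\xi=(\xi_1,\dots,\xi_m)\in\{0,1\}^{mk}$ gives such a schedule.

The flow of component $m+i$ into the time $(j,v,w)$ is one if $(v,w)=(\xi_i,\xi_j)$, and zero otherwise. For $\lambda,\mu\in\{1,\dots,k\}$, sum these flows over all $v$ whose $\lambda$th bit is one and all $w$ whose $\mu$th bit is one. The result is $\xi_{i\lambda}\xi_{j\mu}$. A linear map therefore sends the schedule to $\xi\xi^\top$, and the face onto $\operatorname{COR}(mk)$. □

## 5. Conclusions and future research

The linking constraints of the PMSPIC are the simplest of the facets containing all block schedules. We have characterized this class, listed its 0-1 members, and shown that it has $2^{\Theta(nT^2)}$ members for $T\ge6$ and $2\le n\le T^2$. The system (9) enforces all of them with polynomially many continuous variables. For two components, Proposition 7 gives the entire convex hull.

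For $n\ge3$, we have not classified the facets that do not contain $F$. Proposition 8 shows that no system of polynomial size can enforce all facets in general. When $n=T^{1-o(1)}$ and $n=o(T)$, its two bounds on $\log\operatorname{xc}(P)$ still differ, by a factor of at most $O(\log T)$. Finally, the instances in Proposition 5 have time-dependent costs, and we report no computational tests. It remains to measure the effect of the new facets for the time-independent deterioration costs that arise in practice.
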